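# Sharp Noise Amplification by Data Deletion in Cooperative Online Learning for Multi-Robot Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots that learn online with Gaussian process (GP) regression often bound their computational delay by storing only the latest $\bar N$ samples. The consensus error bound available for such teams under bounded noise grows with $\sqrt{\bar N}$, although more data would be expected to help. This work determines how much of that growth is real when errors are averaged over time. A GP that deletes its oldest sample amplifies noise by a factor of at most $\sqrt D+3$, where $D$ is the effective dimension of the stored data, and this is optimal up to an additive constant. Without deletion, the factor is at most $2$. On an $m$-dimensional cube, the worst-case error has exact order $(\log\bar N/\log\log\bar N)^{m/2}$ for the squared exponential kernel. Over stationary Lipschitz kernels it has exact order $\bar N^{m/(2m+2)}$, attained by a constant sensor offset. For a moving team on a graph of diameter at least three, the worst-case consensus error has the same order under every convex aggregation rule. Finally, averaging over nested windows removes the growth without changing the order of the computational cost.

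## I. Introduction

### A. Background

Online GP regression allows a robot to compensate unknown dynamics during operation. Its computation time increases with the data set, and the resulting delay degrades control [2]. Dai, Yang, Ren and Hirche [1] therefore let each agent keep a sliding window of $\bar N$ samples. The agent evaluates its GP at the state it has just measured and sends the prediction to its neighbors.

For one output with noise bound $\bar w$ and function norm bound $\bar d$, the consensus error bound of [1] contains the term $\bar w(\bar d^2+\bar N)^{1/2}$. Taken literally, this says that a team with more memory may perform worse, even if its processors are fast enough to keep the delay unchanged. This paper asks whether such a loss can persist over time.

### B. Related Works

Sliding windows are established in kernel adaptive filtering [3] and GP filtering [4]. Deterministic error bounds under bounded noise are given in [5], and optimal ones in [6]. These bounds concern one data set and one query. They do not decide whether a single noise sequence can be harmful in window after window.

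Without deletion, persistent amplification is limited. Recursive least squares has noise gain at most $2$ at the newest input, in every dimension [7]. The kernel version follows from the identity in [8]. Both arguments use a telescoping sum, which deletion breaks.

For sliding windows, summing the pointwise bound block by block, as in [9], gives an average error of order $\sqrt\gamma$, where $\gamma$ is the maximal information gain of $\bar N$ samples. This factor also appears for misspecified GP bandits [10], and it diverges even for kernels of finite rank. Amplification by the square root of a dimension is known for misspecified linear bandits [11] and for the uniform error of population kernel regression [12]. The lower bounds in those works require accuracy at inputs other than the one just measured, so they do not apply here.

For uniform motion, the problem is related to Steklov's problem on the size of orthogonal polynomials, solved by Aptekarev, Denisov and Tulyakov [13]. Two of the constructions below adapt their examples.

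### C. Contributions

This paper answers four questions.

- **Q1** *By how much can deleting the oldest sample amplify noise?*
- **Q2** *How does the worst-case error depend on the memory size?*
- **Q3** *Can the amplification be avoided with the same resources?*
- **Q4** *Does cooperative aggregation protect the team from it?*

The upper bound rests on a monotone quantity: the leverage carried by the samples that are newer than a given one. It replaces the information gain by the effective dimension and has the optimal leading constant. The lower bounds use patrols on which every deletion lets the model fit the noise again. To our knowledge, neither the sharp gain nor the resulting rates were known.

### D. Graph Theory and Notation

The $N$ agents communicate over a connected undirected graph, and $\mathcal N_i$ is the neighbor set of agent $i$. Matrix norms are spectral norms, and $e_k$ is a unit coordinate vector. For a sequence, let
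$$\operatorname{rms}(a)=\limsup_{n\to\infty}\Big(\frac1n\sum_{k=1}^na_k^2\Big)^{1/2}.$$
For a function of time, the sum is replaced by a time average. Positive constants $c,C$ may change between lines and never depend on $\bar N$. The symbol $\asymp$ denotes two-sided bounds with such constants.

## II. Problem Setting

### A. Problem Formulation

Consider one coordinate with unit inertia of the Euler–Lagrange agents in [1], such as the heading of a surface vehicle. Let $\varepsilon_i$ be its deviation from a common reference. The controller of [1] gives
$$
\ddot\varepsilon_i=-c_2\varepsilon_i-c_3\dot\varepsilon_i-\sum_{j\in\mathcal N_i}\big(c_0(\varepsilon_i-\varepsilon_j)+c_1(\dot\varepsilon_i-\dot\varepsilon_j)\big)+d(x_i(t))-\hat d_i(t)-\tau_i(t).\tag{1}
$$
Here $d$ is unknown, $\hat d_i$ is its estimate, and $\tau_i$ is a switching correction. The input $x_i(t)\in\mathbb X=[0,1]^m$ collects other coordinates, such as the planar position. The consensus error is
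$$\delta(t)=\max_{i,j}\|(\varepsilon_i-\varepsilon_j,\ \dot\varepsilon_i-\dot\varepsilon_j)\|.$$

**Assumption 1.** The gains $c_0,\dots,c_3$ are positive, and $|\tau_i|\le c_4(1+\delta)^{1/2}$ for a constant $c_4$.

The correction in [1] grows like the square root of the state differences. It thus satisfies Assumption 1 when the differences in the remaining coordinates are bounded.

**Remark 1.** Arbitrary input paths in $\mathbb X$ are allowed, so the team may keep moving. This is broader than [1], where the reference comes to rest. The lower bounds below use this freedom.

### B. Data-driven Distributed Control

We omit the agent index when discussing one learner. It receives inputs $x_k\in\mathbb X$ and measurements $y_k=d(x_k)+w_k$ for $k\ge1$.

**Assumption 2.** The kernel $\kappa$ on $\mathbb R^m$ is positive semidefinite with $\kappa(x,x)\le1$. The function $d$ lies in its reproducing kernel Hilbert space $\mathcal H$ with $\|d\|\le\bar d$. The noise satisfies $|w_k|\le\bar w$, where $\bar w>0$.

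As in the deterministic error bound of [1], the noise need not be centered. Set $\lambda=\bar w^2$ and $W_k=\{\max(1,k-\bar N+1),\dots,k\}$. With $K_V$ the Gram matrix of the inputs indexed by $V$, the transmitted prediction is
$$\mu_k=e_k^TK_{W_k}(K_{W_k}+\lambda I)^{-1}y_{W_k}.\tag{2}$$

Agent $j$ takes sample $k$ at time $t_{j,k}$ and finishes processing it at $t_{j,k+1}$. Its signal $\mu_j(t)$ equals the resulting prediction on $[t_{j,k+1},t_{j,k+2})$ and is initially zero. The compensation is
$$\hat d_i(t)=\sum_{j\in\{i\}\cup\mathcal N_i}\omega_{i,j}(t)\mu_j(t).\tag{3}$$

**Assumption 3.** The computation times satisfy $0<\Delta_-\le t_{j,k+1}-t_{j,k}\le\Delta_+$. The weights in (3) are measurable, nonnegative and sum to one.

The weights may depend on any information. This covers local learning, mixtures and products of experts, and the delay-aware rule of [1].

**Definition 1.** The *persistent error* $\mathcal E_{\bar N}(\kappa)$ is the supremum of $\operatorname{rms}(d(x_k)-\mu_k)$ over all input sequences, functions and noise sequences satisfying Assumption 2.

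**Problem:** Determine the growth of $\mathcal E_{\bar N}(\kappa)$ and of the worst-case $\operatorname{rms}(\delta)$ as $\bar N$ increases with the delay bounds fixed.

## III. Online Learning with Data Deletion

This section answers **Q1**–**Q3**.

### A. Gaussian Process Regression

Fix a horizon $n$. For $V\subset\{1,\dots,n\}$, let $R(V)$ be the matrix $\lambda(K_V+\lambda I)^{-1}$, padded with zeros to size $n\times n$. Then $0\preceq R(V)\preceq I$. The variational form of GP regression reads
$$J(V):=y^TR(V)y=\min_{f\in\mathcal H}\Big\{\sum_{j\in V}(y_j-f(x_j))^2+\lambda\|f\|^2\Big\},\tag{4}$$
and the minimizer is the posterior mean. Write $R_k=R(W_k)$ and $R_0=0$. The next lemma records the standard rank-one updates.

**Lemma 1.** There are vectors $u_k,v_k$, depending only on the inputs, such that $u_k$ is supported on $W_k$, $u_ku_k^T\preceq R_k$, and
$$R_k=R_{k-1}+u_ku_k^T-v_kv_k^T,\tag{5}$$
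$$\frac{\lambda}{1+\lambda}(u_k^Ty)^2\le(y_k-\mu_k)^2\le(u_k^Ty)^2=J(W_k)-J(W_k\setminus\{k\}).\tag{6}$$
If no sample is deleted at step $k$, then $v_k=0$.

*Proof.* See appendix.

Without deletion, (5) gives $\sum_ku_ku_k^T\preceq I$. The residuals then have no more energy than the data, which yields the known noise gain of $2$.

### B. Noise Gain of a Sliding Window

Define the effective dimension
$$D=\sup\operatorname{tr}\big(K(K+\lambda I)^{-1}\big),$$
where $K$ ranges over the Gram matrices of at most $\bar N$ points of $\mathbb X$, with repetitions allowed. The diagonal entries of $K(K+\lambda I)^{-1}$ are the leverages of the samples. While sample $j$ is stored, the total leverage of its successors is
$$\phi_j(k)=\sum_{i=j+1}^k\big(1-(R_k)_{ii}\big),\qquad j\le k\le\min(n,j+\bar N-1).$$

**Lemma 2.** The function $\phi_j$ is nondecreasing with values in $[0,D]$. For any $a<b$ in its domain,
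$$\Big\|\sum_{k=a+1}^bu_ku_k^T\Big\|\le1+\phi_j(b)-\phi_j(a).$$

*Proof.* See appendix.

Thus any gain above one requires a transfer of leverage from older to newer samples. Only $D$ units can be transferred while a given sample is stored. This leads to the answer to **Q1**.

**Theorem 1.** For every input sequence and every horizon,
$$\sum_{k=1}^nu_ku_k^T\preceq(\sqrt D+2)^2I.\tag{7}$$
Consequently, under Assumption 2,
$$\mathcal E_{\bar N}(\kappa)\le\bar w\,(\sqrt D+3+\bar d).$$

*Proof.* See appendix.

**Remark 2.** The proof of (7) also applies to Hermitian kernels. Take $\lambda=1$ and let $K$ be the moment matrix of $p$ point masses on the unit circle. For $k\ge\bar N$, the vector $u_k$ lists, up to conjugation, the coefficients of the orthonormal polynomial $\varphi_{\bar N-1}$ for normalized Lebesgue measure plus these masses. Testing (7) on $y_k=e^{\mathrm ik\theta}$ and letting $n\to\infty$ gives $\|\varphi_{\bar N-1}\|_\infty\le\sqrt p+2$ in every degree. This extremal problem was studied in [14], and the example in [13, Theorem 2.1] approaches $\sqrt{p+1}$.

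### C. Sharp Dependence on the Memory Size

Let $\bar N\ge2r$. A *patrol* with stations $\xi_s\in\mathbb X$ and readings $\eta_s\in[-\bar w,\bar w]$ is the data sequence
$$d=0,\qquad x_k=\xi_s,\qquad y_k=\eta_s\qquad\text{for }s=\lceil kr/\bar N\rceil.$$
The samples sharing the index $s$ form *visit* $s$, and a window is as long as $r$ visits. Large errors occur if the model can explain $r$ consecutive visits but not $r+1$.

**Lemma 3.** Let $s>r$ and $E>0$. Suppose that:

(a) some $f\in\mathcal H$ with $\lambda\|f\|^2\le E$ satisfies $f(\xi_l)=\eta_l$ for $s-r\le l<s$;

(b) every $f\in\mathcal H$ satisfies $\frac{\bar N}{4r}\sum_{l=s-r}^s(\eta_l-f(\xi_l))^2+\lambda\|f\|^2\ge2E$.

Then the sum of $(y_k-\mu_k)^2$ over visit $s$ is at least $\lambda E/(1+\lambda)$.

*Proof.* See appendix.

Suitable patrols show that Theorem 1 is sharp and answer **Q2**.

**Theorem 2.** Fix $m$, $\bar w$ and $\bar d$, and let $\bar N\to\infty$.

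1. For every even $r\ge2$, there is a smooth stationary kernel with $D\le r$ and $\liminf\mathcal E_{\bar N}(\kappa)\ge\bar w(\sqrt r-2)$.
2. For $\kappa(x,x')=\exp(-\|x-x'\|^2/(2\ell^2))$ with any fixed $\ell>0$,
$$\mathcal E_{\bar N}(\kappa)\asymp\Big(\frac{\log\bar N}{\log\log\bar N}\Big)^{m/2}.$$
3. For fixed $L>0$, let $\mathcal K_L$ be the class of stationary kernels with $\kappa(x,x)\le1$ that are $L$-Lipschitz in each argument. Then
$$\sup_{\kappa\in\mathcal K_L}\mathcal E_{\bar N}(\kappa)\asymp\bar N^{\frac{m}{2m+2}}.$$

The lower bounds in parts 1 and 3 hold with $d=0$ and $w_k\equiv\bar w$.

*Proof.* See Section V for part 1 and the appendix for parts 2 and 3.

Part 2 concerns the kernel used in the simulations of [1], and part 3 concerns the class assumed in its theory.

**Remark 3.** The lower bounds describe systematic measurement errors. A constant offset is admissible even under the i.i.d. noise assumption of [1], while part 2 uses an offset that depends on the station. The extremal kernel in part 3 depends on $\bar N$.

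### D. Learning with Nested Windows

To answer **Q3**, let $\mu_k^{(l)}$ denote the prediction (2) with window length $l$, and transmit
$$\tilde\mu_k=\frac1{\lceil\bar N/2\rceil}\sum_{\bar N/2<l\le\bar N}\mu_k^{(l)}.\tag{8}$$
This choice is suggested by the classical boundedness of orthonormal polynomials on average over the degree [13, eq. (0.8)].

**Theorem 3.** Under Assumption 2, for every kernel and input sequence,
$$\operatorname{rms}(d(x_k)-\tilde\mu_k)\le\bar w\Big(1+\sqrt{2+2\bar d^2/\bar N}\Big).$$
Each update and prediction takes $O(\bar N^2)$ operations.

*Proof.* See appendix.

**Remark 4.** Two simpler remedies exist. Emptying the memory every $\bar N$ steps restores the gain $2$, but regularly leaves the model without data. Clipping $\mu_k$ to $[y_k-\bar w,y_k+\bar w]$ also bounds the error, but makes the prediction follow every outlier that violates the noise bound. The rule (8) is linear and always uses at least half of the stored data. Theorem 3 needs only $\operatorname{rms}(w)\le\bar w$.

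## IV. Distributed Second-Order Consensus Control

The next theorem transfers the learning rates to the closed loop and answers **Q4**. Solutions of (1) are defined for all $t\ge0$, have locally absolutely continuous velocities, and satisfy (1) almost everywhere.

**Theorem 4.** Let Assumptions 1–3 hold. There are constants $c,C>0$, independent of $\bar N$, the kernel and the weights, with the following properties.

1. Every solution satisfies $\operatorname{rms}(\delta)\le C(1+\mathcal E_{\bar N}(\kappa))$. If the agents transmit (8) instead, then $\operatorname{rms}(\delta)\le C$.
2. Suppose that the graph has diameter at least three. Then there are a common smooth input path, computation times and noise sequences such that, with $d=0$,
$$\operatorname{rms}(\delta)\ge c\,\mathcal E_{\bar N}(\kappa)-C$$
for every choice of weights and every solution. The velocity and acceleration of the path are bounded independently of $\bar N$.

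*Proof.* See appendix.

The six-agent ring of [1] has diameter three. On such graphs, parts 2 and 3 of Theorem 2 also give the exact order of the worst-case consensus error. No choice of weights in (3) improves this order, whereas the local change (8) makes the error bounded.

## V. Analytical Example

This example shows the mechanism in closed form and proves part 1 of Theorem 2. It adds dwell times to the roots-of-unity example of [13, Theorem 2.1].

### A. Setting

For even $r$, consider the kernel
$$\kappa(x,x')=\frac2r\sum_{l=1}^{r/2}\cos\big(2\pi l\,e_1^T(x-x')\big).$$
It has rank $r$, so $D\le r$. The robot cyclically visits the $r+1$ stations $je_1/(r+1)$, $0\le j\le r$, and every reading equals $\bar w$.

Evaluation at the stations maps $\mathcal H$ bijectively onto the vectors with zero sum. The model can therefore fit the offset at any $r$ stations, but only by predicting $-r\bar w$ at the remaining one. On this patrol, the station that has just been forgotten is the next to be visited.

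### B. Prediction Performance

Suppose that a fraction $t\in(0,1)$ of a visit $s>r$ has elapsed. In units of $\bar N/r$, the window holds $t+o(1)$ samples at the current station, $1-t+o(1)$ at the oldest, and $1+o(1)$ at each of the other $r-1$.

Divide the objective in (4) by $\bar N/r$ and let $\bar N\to\infty$. The penalty vanishes and leaves a strictly convex weighted least-squares problem on a finite-dimensional space. The minimizers therefore converge, uniformly for $t$ in compact subsets of $(0,1)$.

The limiting residuals sum to $(r+1)\bar w$ and are inversely proportional to the weights. At the current station, the residual is
$$\bar w\,\frac{(r+1)(1-t)}{1+(r-1)t(1-t)}.$$
By symmetry and $(1-t)^2+t^2\ge1-2t$,
$$\int_0^1\frac{(1-t)^2\,dt}{(1+(r-1)t(1-t))^2}\ge\int_0^{1/2}\frac{(1-2t)\,dt}{(1+(r-1)t(1-t))^2}=\frac1{r+3}.$$
Hence
$$\liminf_{\bar N\to\infty}\operatorname{rms}(\mu)\ge\bar w\Big(\frac{r+1}{\sqrt{r+3}}-1\Big)\ge\bar w(\sqrt r-2),$$
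which proves the claim.

For $r=100$ and large $\bar N$, the sliding-window error lies between $8.9\bar w$ and $13\bar w$. On the same data, the error of (8) is at most $2.42\bar w$.

## VI. Conclusion

Deleting the oldest sample changes the worst-case noise gain of online GP regression from a constant to the square root of the effective dimension. Under biased measurements, a larger memory can therefore increase the consensus error of a moving team, regardless of the convex aggregation rule. Averaging over nested windows prevents this. The exact rate for a fixed Matérn kernel, and lower bounds for a reference at rest, are not settled here.

## Appendix

### A. Proof of Lemma 1

For $j\in V$, block inversion gives
$$R(V)-R(V\setminus\{j\})=\frac{R(V)e_je_j^TR(V)}{R(V)_{jj}}.$$
Apply this to $(V,j)=(W_k,k)$ and set $u_k=R_ke_k/\sqrt{(R_k)_{kk}}$. For $k>\bar N$, define $v_k$ in the same way from $(W_{k-1},k-\bar N)$, and otherwise set $v_k=0$. This proves (5), the equality in (6), and $u_ku_k^T\preceq R_k$.

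By (2), $y_k-\mu_k=e_k^TR_ky$, so $(y_k-\mu_k)^2=(R_k)_{kk}(u_k^Ty)^2$. Since $(A^{-1})_{kk}\ge1/A_{kk}$ for positive definite $A$, we have $\lambda/(1+\lambda)\le(R_k)_{kk}\le1$. ∎

### B. Proof of Lemma 2

The leverages in a window are nonnegative and sum to at most $D$, so $0\le\phi_j\le D$.

Let $\Pi$ project onto the coordinates greater than $j$, and let $\Pi'=I-\Pi$. Then $\phi_j(k)=k-j-\operatorname{tr}(\Pi R_k)$. From (5) and $\|u_k\|\le1$,
$$\phi_j(k)-\phi_j(k-1)=1-\|\Pi u_k\|^2+\|\Pi v_k\|^2\ge\|\Pi'u_k\|^2+\|\Pi v_k\|^2.\tag{9}$$
In particular, $\phi_j$ is nondecreasing.

With sums over $a<k\le b$, equation (5) gives two expressions for one matrix:
$$U=\sum u_ku_k^T=R_b-R_a+\sum v_kv_k^T.$$
The first yields $\|\Pi'U\Pi'\|\le\sum\|\Pi'u_k\|^2$. The second yields $\|\Pi U\Pi\|\le1+\sum\|\Pi v_k\|^2$. Finally,
$$\|U\|=\|U^{1/2}(\Pi'+\Pi)U^{1/2}\|\le\|\Pi'U\Pi'\|+\|\Pi U\Pi\|.$$
Summing (9) completes the proof. ∎

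### C. Proof of Theorem 1

Fix $h>0$ and write $U_B=\sum_{k\in B}u_ku_k^T$. Split $1,\dots,n$ into consecutive blocks, closing a block as soon as $\|U_B\|\ge1+h$. The final block may remain unclosed. Since $\|u_k\|\le1$, every block satisfies $\|U_B\|\le2+h$.

The matrix $U_B$ involves coordinate $j$ only if $B$ meets $[j,j+\bar N-1]$. Let $\mathcal B_j$ be the family of blocks meeting this interval. Then
$$\sum_k(u_k^Ty)^2\le\sum_jy_j^2\sum_{B\in\mathcal B_j}\|U_B\|.$$

The first and last blocks of $\mathcal B_j$ contribute at most $2(2+h)$ to the inner sum. Every other block $B=(a,b]$ is closed and has $j\le a<b\le j+\bar N-1$. For these blocks, Lemma 2 gives
$$\|U_B\|\le(1+1/h)(\|U_B\|-1)\le(1+1/h)\big(\phi_j(b)-\phi_j(a)\big).$$
The increments sum to at most $D$. The inner sum is therefore at most $D+D/h+2h+4$. Taking $h=\sqrt D$, or $h\to0$ if $D=0$, proves (7).

For the second claim, use linearity to write $\mu_k=\mu_k[d]+\mu_k[w]$. For noiseless data, (6) and (4) with $f=d$ give $(d(x_k)-\mu_k[d])^2\le\lambda\bar d^2$. For the noise, (6) and (7) give $\operatorname{rms}(w-\mu[w])\le(\sqrt D+2)\bar w$. The triangle inequality finishes the proof. ∎

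### D. Proof of Lemma 3

Every visit has at least $\lfloor\bar N/r\rfloor$ samples, and a shift by $\bar N$ maps visit $s-r$ onto visit $s$. Let $a$ be the last index before visit $s$. Then $W_a$ consists exactly of visits $s-r,\dots,s-1$, so $J(W_a)\le E$ by (a).

Put $h=\lfloor\bar N/(2r)\rfloor\ge\bar N/(4r)$. The window $W_{a+h}$ contains at least $h$ samples from each of the visits $s-r,\dots,s$. Thus $J(W_{a+h})\ge2E$ by (b). Equation (5) gives
$$\sum_{k=a+1}^{a+h}(u_k^Ty)^2\ge J(W_{a+h})-J(W_a)\ge E,$$
and (6) yields the claim. ∎

### E. Proof of Theorem 2, Parts 2 and 3

For the squared exponential kernel, use the coordinates $z=(x-x_0)/\ell$, where $x_0$ is the center of $\mathbb X$. The functions
$$\psi_\alpha(z)=e^{-\|z\|^2/2}z^\alpha/\sqrt{\alpha!},\qquad\alpha\in\mathbb N_0^m,$$
form an orthonormal basis of $\mathcal H$ [15].

**1) Upper bounds.** Suppose that every $\kappa(x,\cdot)$ with $x\in\mathbb X$ lies within squared distance $\epsilon$ of a fixed $r$-dimensional subspace. Each Gram matrix is then a sum of two positive semidefinite matrices, one of rank at most $r$ and one of trace at most $\bar N\epsilon$. Weyl's inequality gives
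$$D\le r+\bar N\epsilon/\lambda.$$

For part 2, take the span of the $\psi_\alpha$ with $|\alpha|<p$. Then $r\le p^m$ and $\epsilon\le C^p/p!$. Choosing $p=\lceil2\log\bar N/\log\log\bar N\rceil$ gives $D\le Cp^m$.

For part 3, take the span of the kernel sections at the centers of $M^m$ equal subcubes. Then $\epsilon\le L\sqrt m/M$. Choosing $M=\lceil\bar N^{1/(m+1)}\rceil$ gives $D\le C\bar N^{m/(m+1)}$.

Theorem 1 now gives both upper bounds.

**2) Reduction of the lower bounds.** It suffices to verify Lemma 3 with $E\ge c\bar N$ for a set of visits of density at least $1/2$. Visits have average length $\bar N/r$, so this implies $\operatorname{rms}(y-\mu)^2\ge cr$ and
$$\mathcal E_{\bar N}(\kappa)\ge\operatorname{rms}(\mu)\ge c\sqrt r-\bar w.\tag{10}$$

**3) Squared exponential kernel.** Set
$$p=\Big\lfloor\frac{\log\bar N}{3m\log\log\bar N}\Big\rfloor,\qquad r=(p+1)^m-1,\qquad0<\rho\le\rho_0=\frac1{10m\sqrt p}.$$
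Let $t_l=\rho\cos(\pi l/p)$ for $0\le l\le p$. The stations are the $r+1$ grid points $z_i=(t_{i_1},\dots,t_{i_m})$, visited cyclically. They lie in $\mathbb X$ for large $\bar N$. Define
$$g_i(z)=e^{-\|z\|^2/2}(p!)^{-m/2}\prod_{a=1}^m\prod_{l\ne i_a}(z^{(a)}-t_l),\qquad b_i=1/g_i(z_i),$$
where $z^{(a)}$ is the $a$-th coordinate. The function $g_i$ vanishes at all other stations.

The Chebyshev nodes satisfy $\prod_{l\ne j}|t_j-t_l|^{-1}=2^{p-1}/(p\rho^p)$, with an extra factor $1/2$ at the two endpoints [16]. Hence all $|b_i|$ are within a factor $2^{m+1}$ of each other, and
$$\|b\|_1^2\ge cr\|b\|_2^2.$$
At $\rho=\rho_0$, we have $\log\|b\|_2^2=2mp\log p+O(p)\le(2/3+o(1))\log\bar N$. As $\rho\to0$, the norm diverges. For large $\bar N$, we can therefore choose $\rho\le\rho_0$ such that
$$\|b\|_2^2=\bar N/(r\lambda).$$
Take the readings $\eta_i=\bar w\operatorname{sign}b_i$ and set $E=\lambda\bar w^2\|b\|_1^2/16$. Then $E\ge c\bar N$.

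*Condition (a).* In each one-dimensional factor of $g_i$, the coefficient of $\psi_p$ is $1$. The coefficient of $\psi_{p-l}$ has modulus at most
$$\binom pl\rho^l\sqrt{(p-l)!/p!}\le(\sqrt p\,\rho)^l/l!.$$
Consequently $\|g_i-\psi_{(p,\dots,p)}\|\le e^{m\sqrt p\rho}-1\le1/8$.

If $i$ is the current station, the function $f=\sum_{j\ne i}\eta_jb_j(g_j-g_i)$ matches the readings at all other stations. Its norm is at most $\bar w\|b\|_1/4$, which proves (a).

*Condition (b).* Let $\Lambda f=\sum_ib_if(z_i)$. Then $\Lambda\psi_\alpha$ is a product of $m$ factors. The $a$-th factor is $\sqrt{p!/\alpha_a!}$ times the divided difference of $t^{\alpha_a}$ at $t_0,\dots,t_p$. It vanishes if $\alpha_a<p$. If $\alpha_a=p+l$, the mean value formula for divided differences bounds its square by
$$\frac{p!}{(p+l)!}\binom{p+l}{l}^2\rho^{2l}\le\frac{((p+1)\rho^2)^l}{l!}.$$
Thus $\|\Lambda\|^2\le e^{m(p+1)\rho^2}\le4$.

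Applying the Cauchy–Schwarz inequality to $\bar w\|b\|_1=\sum_ib_i(\eta_i-f(z_i))+\Lambda f$ gives
$$\bar w^2\|b\|_1^2\le\Big(\frac{4r}{\bar N}\|b\|_2^2+\frac4\lambda\Big)\Big(\frac{\bar N}{4r}\sum_i(\eta_i-f(z_i))^2+\lambda\|f\|^2\Big).$$
The first factor equals $8/\lambda$, which proves (b). Now (10) gives part 2.

**4) An auxiliary polynomial.** The following construction is modeled on [13], which also adds a zero-free polynomial with a Fejér-type peak to its reciprocal. We prove the properties needed here directly.

Let $S$ be a power of two and $r=2S$. We construct a real polynomial $P(\zeta)=\sum_{l=0}^rP_l\zeta^l$ with distinct zeros $\zeta_j,\bar\zeta_j$, $1\le j\le S$, on the unit circle, and numbers $a_j\ne0$, such that
$$\frac{P(1)^2}{\sum_lP_l^2}\ge\frac r{256},\qquad\operatorname{Re}\sum_{j=1}^Sa_j\zeta_j^l=1\ \ (0\le l<r),\qquad A:=\sum_{j=1}^S|a_j|\le384\sqrt S.\tag{11}$$

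Let $F_s(\zeta)=\frac12+\sum_{l=1}^{s-1}(1-l/s)\zeta^l$. Its coefficient vector has norm at most $\sqrt s$, and $F_s(1)=s/2$. Moreover,
$$\operatorname{Re}F_s(e^{\mathrm i\theta})=\frac{\sin^2(s\theta/2)}{2s\sin^2(\theta/2)}$$
is nonnegative, and is at least $s/5$ for $|\theta|\le\pi/s$. Set
$$Q=S^{-1/2}F_S+\sum_{s\in\{1,2,4,\dots,S\}}s^{-3/4}F_s,\qquad P(\zeta)=Q(\zeta)+\zeta^rQ(1/\zeta).$$
The polynomial $Q$ has nonnegative coefficients and degree less than $S$. Summing geometric series gives $\sum_lP_l^2\le128$ and $\sqrt S\le P(1)\le8\sqrt S$. This proves the first claim in (11).

Since $\operatorname{Re}Q\ge1/2$ on the circle, the same holds on the disc, and $|\arg Q|<\pi/2$. Each zero $\xi$ of $Q$ lies outside the disc and contributes $\operatorname{Re}(e^{\mathrm i\theta}/(e^{\mathrm i\theta}-\xi))<1/2$ to the derivative of $\arg Q(e^{\mathrm i\theta})$. Therefore $\vartheta(\theta)=S\theta-\arg Q(e^{\mathrm i\theta})$ satisfies $\vartheta'\ge S/2$, $\vartheta(0)=0$ and $\vartheta(\pi)=S\pi$. Because
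$$P(e^{\mathrm i\theta})=2e^{\mathrm iS\theta}|Q(e^{\mathrm i\theta})|\cos\vartheta(\theta),$$
the zeros of $P$ are $\zeta_j=e^{\mathrm i\theta_j}$ and their conjugates, where $\vartheta(\theta_j)=(j-\frac12)\pi$.

These angles satisfy $(j-1)\pi<S\theta_j<j\pi$. Also $S\theta_1\ge\pi/2$, since $\operatorname{Im}Q\ge0$ for $\theta\in[0,\pi/S]$. Hence $|1-\zeta_j|\ge j/S$ for all $j$. Using the term of $Q$ with $S/(2j)<s\le S/j$, we obtain
$$|P'(\zeta_j)|=2|Q(\zeta_j)|\,\vartheta'(\theta_j)\ge\frac S6(S/j)^{1/4}.$$

Define $a_j=2P(1)/\big(P'(\zeta_j)(1-\zeta_j)\big)$. Lagrange interpolation of $\zeta^l$ at the zeros of $P$, evaluated at $1$, gives the second claim in (11). The third follows from
$$A\le96\sqrt S\sum_{j=1}^Sj^{-1}(j/S)^{1/4}\le384\sqrt S.$$

**5) Lipschitz kernels.** Let $M\ge4$ be a power of two and $r=M^m/2$. Write $s\in\{0,\dots,2r-1\}$ in base $M$ as $s=\sum_{a=1}^ms_aM^{a-1}$, and set $\xi_s=(s_1,\dots,s_m)/M$. Extend this raster scan periodically, with all readings equal to $\bar w$.

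Choose $\nu_j\in[-\pi M,\pi M]^m$ with $\exp(\mathrm i\nu_{j,a}/M)=\zeta_j^{M^{a-1}}$. Then $\exp(\mathrm i\nu_j^T\xi_s)=\zeta_j^s$ for $0\le s<2r$. Define
$$\kappa(x,x')=\frac{\sigma_0^2}{A}\sum_{j=1}^S|a_j|\cos\big(\nu_j^T(x-x')\big),\qquad\sigma_0^2=\frac L{\pi\sqrt m\,M}.$$
For large $M$, this kernel belongs to $\mathcal K_L$. Its space $\mathcal H$ consists of the functions $f(x)=\operatorname{Re}\sum_jf_je^{\mathrm i\nu_j^Tx}$ with $f_j\in\mathbb C$, and
$$\|f\|^2\le\frac A{\sigma_0^2}\sum_j\frac{|f_j|^2}{|a_j|}.$$

Fix $r\le s<2r$ and put $E=\bar w^2\bar N/2048$.

*Condition (b).* Every $f\in\mathcal H$ satisfies $\sum_lP_lf(\xi_{s-r+l})=0$. By Cauchy–Schwarz and (11),
$$\sum_{l=s-r}^s(\bar w-f(\xi_l))^2\ge\bar w^2r/256,$$
which proves (b).

*Condition (a).* Choose $f_j=\bar wa_j\zeta_j^{r-s}$. By (11), $f(\xi_l)=\bar w$ for $s-r\le l<s$, and
$$\lambda\|f\|^2\le\lambda\bar w^2A^2/\sigma_0^2\le CM^{m+1}.$$
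Take the largest power of two $M$ with $CM^{m+1}\le E$. Then (a) holds, $r\asymp\bar N^{m/(m+1)}$, and $\bar N\ge2r$ for large $\bar N$.

By periodicity, both conditions hold for half of the visits. Now (10) gives part 3. ∎

### F. Proof of Theorem 3

For $2-\bar N\le a\le n$, let $V_a=[a,a+\bar N-1]\cap\{1,\dots,n\}$. Insert its samples in chronological order. Since (6) holds for every window length, telescoping gives
$$\sum_{k\in V_a}\big(y_k-\mu_k^{(k-a+1)}\big)^2\le J(V_a)\le\sum_{k\in V_a}w_k^2+\lambda\bar d^2.$$
Sum over $a$. Each pair of an index $k$ and a length $l\le\bar N$ occurs once on the left, and each $w_k^2$ occurs $\bar N$ times on the right. Discarding the lengths $l\le\bar N/2$ and applying Jensen's inequality gives
$$\sum_{k=1}^n(y_k-\tilde\mu_k)^2\le2\sum_{k=1}^nw_k^2+\frac{2(n+\bar N)\lambda\bar d^2}{\bar N}.$$
The error bound follows from $d(x_k)=y_k-w_k$.

For the cost, order the window with the newest sample first and maintain the Cholesky factorization $K_{W_k}+\lambda I=GG^T$. A deletion removes the last row and column, and an insertion needs one rank-one downdate. The leading blocks of $G$ are the factors of the shorter windows, so
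$$y_k-\mu_k^{(l)}=\lambda\sum_{i\le l}(G^{-1}e_1)_i\,(G^{-1}y_{W_k})_i.$$
Two triangular solves therefore give all the predictions. ∎

### G. Proof of Theorem 4

*Part 1.* For each Laplacian eigenvalue, the linear part of (1) is a second-order equation with positive coefficients. It is thus exponentially stable and has finite $L^2$ gain. With $X=(\varepsilon,\dot\varepsilon)$ and norms in $L^2[0,T]$,
$$\|X\|\le C\Big(|X(0)|+\sum_i\big(\|d(x_i)-\hat d_i\|+\|\tau_i\|\big)\Big).$$
Since $\delta\le2|X|$, Assumption 1 gives $|\tau_i|\le\epsilon|X|+C_\epsilon$ for every $\epsilon>0$. For small $\epsilon$, the term $\epsilon\|X\|$ is absorbed on the left.

Next, $|d|\le\bar d$ and $|\hat d_i|\le\sum_j|\mu_j|$. Each agent produces at most $T/\Delta_-+1$ predictions by time $T$ and holds each for at most $\Delta_+$. Hence
$$\operatorname{rms}(\mu_j(\cdot))\le\sqrt{\Delta_+/\Delta_-}\,\big(\bar d+\mathcal E_{\bar N}(\kappa)\big).$$
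Dividing by $\sqrt T$ and letting $T\to\infty$ proves the first bound. For (8), use Theorem 3 in place of Definition 1.

*Part 2.* By Definition 1 and the decomposition in Appendix C, there are sequences $x_k,w_k$ for which, with $d=0$,
$$\operatorname{rms}(\mu)\ge\mathcal E_{\bar N}(\kappa)/2-\bar w\bar d.$$
Let all agents sample at the times $k\Delta$, where $\Delta=\Delta_+$. Join consecutive inputs by straight segments, traversed with a fixed smooth profile that is constant near both ends. This gives the required path.

Choose agents $i$ and $j$ at graph distance at least three, so that their closed neighborhoods are disjoint. Assign the noise $w_k$ throughout the first neighborhood and $-w_k$ to all other agents. By linearity of (2), any weights in (3) give $\hat d_i=\mu_k$ and $\hat d_j=-\mu_k$ on $I_k=[(k+1)\Delta,(k+2)\Delta)$.

The difference $e=\varepsilon_i-\varepsilon_j$ therefore satisfies
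$$|\ddot e+2\mu_k|\le C(1+\delta)\qquad\text{a.e. on }I_k.$$
Multiply $\ddot e+2\mu_k$ by $\sin(\pi(t/\Delta-k-1))$ and integrate the term $\ddot e$ by parts. Since $|\dot e|\le\delta$,
$$|\mu_k|\le C\int_{I_k}(1+\delta)\,dt.$$
Squaring, applying Cauchy–Schwarz and averaging over $k$ gives $\operatorname{rms}(\mu)\le C(1+\operatorname{rms}(\delta))$, which proves the claim. ∎
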